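# Learning for Long Adaptation from Small Batches by Signed Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing shifting environments sees only a small batch from each, while the representation it learns is later paired with a classifier that adapts on a much longer stream. We determine how small the batches can be. Suppose the adaptation rule reads $n$ examples and keeps $B$ bits of memory. We show that batches of $\sqrt{nB}\cdot n^{o(1)}$ examples suffice to compete with the representation that is best *after* adaptation. This holds for every such rule, every bounded loss and every sequence of environments, with no convexity, realizability or invariance assumption. The main tool is a simulation theorem: one randomized schedule, which replays a small batch and attaches a signed weight to the run, reproduces in expectation the behavior of *every* $B$-bit streaming algorithm on $n$ fresh examples from *every* distribution. The batch size is optimal up to the factor $n^{o(1)}$, even under label shift. So is the exponent of the number of environments required, which is about $nB/m$ for batch size $m$. The simulation theorem also converts moment matching and approximate degree into memory–sample lower bounds.

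**Keywords:** data stream; label shift; representation learning; bounded memory; bias correction

## 1 Introduction

Deployed models meet distributions that change over time. Online label shift, in which only the class proportions change, is a setting where adaptation can be analyzed rigorously [5, 28]. Its generalized form, GOLS, requires the class-conditional laws to be stable only after an unknown representation is applied [22, 25].

Qian et al. [22] learn this representation from a stream that reveals a small labeled batch from each environment. They judge a representation by its risk with a classifier fitted to the environment. Their analysis rests on an unbiased estimate of this objective, and the proof of unbiasedness presumes that the data suffice to recover that classifier [22, Appendix B.1]. Small batches need not suffice. The representation that looks best after a few examples may differ from the one that is best after many, and averaging over environments does not remove this bias. A related effect in meta-learning is known as short-horizon bias [29].

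This leads to the following question.

*If the classifier will adapt on $n$ examples, how many examples per environment are needed to learn the right representation?*

We show that the answer is governed by the *memory* of the adaptation rule. Label counters, stochastic gradient methods and online ensembles all keep a state much smaller than a long stream. For one-pass rules with $B\ge\log_2(2n+1)$ bits and two candidate representations, the worst-case number of rounds needed for small constant average regret is as follows. Here $c>0$ is an absolute constant.

| Batch size $m$ | Rounds needed |
|---|---|
| $m\le c\min\{n,\sqrt{nB/\log n}\}$ | no number suffices |
| $2^{O(\sqrt{\log n})}\sqrt{nB}\le m\le cn$ | $\exp\big(n^{\pm o(1)}\cdot nB/m\big)$ |
| $m>n$ | $O(1)$ |

Our approach, *signed replay*, feeds the rule a rolling window that reuses examples. Its expected output is a polynomial in the reuse probability, and bounded memory keeps this polynomial bounded on the complex unit disc. We can therefore extrapolate from heavy reuse to no reuse. The replayed rule is again a bounded-memory algorithm, with more passes over fewer examples, so the step can be repeated at successively finer resolutions.

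**Contribution.** We establish three results.

- We prove a *universal simulation theorem* for multi-pass streaming algorithms on i.i.d. data from an arbitrary sample space (Theorem 1).
- We derive a *regret bound* for representation learning from small batches, and a *nearly matching lower bound* on both the batch size and the number of rounds (Theorems 2 and 3).
- We obtain general *memory–sample lower bounds* from moment matching and from approximate degree (Corollary 2).

## 2 Related Work

We review the closest results and the sources of our techniques.

**Learning the Representation.** General guarantees for learning across tasks contain a within-task error that vanishes only as the batch grows [4, 6, 15]. Gradient-based meta-learning optimizes the risk after adaptation on the available batch [12]. Aliakbarpour et al. [2] show that $k+2$ examples per task suffice for realizable halfspaces over $k$ features, and Alon et al. [3] characterize when boundedly many examples suffice for empirical risk minimization in the realizable case. The agnostic guarantees of [2] use batches large enough to solve each task. To our knowledge, no earlier result allows batches polynomially shorter than the adaptation horizon for general adaptation rules.

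**Extrapolation and Moment Matching.** Given enough coins, the distribution of their biases can be learned to accuracy $1/m$, rather than $1/\sqrt m$, from $m$ tosses each [26, 27]. This is the square-root phenomenon on a two-point sample space. Our theorem allows any sample space and pays for memory instead. Extrapolating in a noise parameter is the idea of SIMEX [10], and complex analysis is used for this purpose in population recovery [16, 21]. Our interpolation formula is of the classical Blaschke type [19]. The lower bound combines moment matching [8] with block composition of dual witnesses [24].

**Space-bounded Computation.** Cutting a computation into blocks, recording the states between them, and recursing are standard in pseudorandomness [14, 17]. Signed weights were introduced there by Braverman, Cohen and Garg [7]. Those generators imitate a known distribution and may compute on their seed. Ours imitates an unknown distribution and can only repeat examples. Our operator bound uses the noise operator [18] in the manner of expander-walk arguments [1]. Raz and Zhan [23] introduced the random-query model. Dinur [11] proved bounded-error time–space lower bounds in it, in terms of total influence and for majority, and Garg, Sundaresan and Velusamy [13] developed an information-complexity method for it.

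## 3 Problem Formulation

Examples $z=(\mathbf x,y)$ lie in a measurable space $\mathcal Z$, and all maps are measurable. Let $\Phi$ be a finite class of representations. A classifier $\mathbf w$ on top of $\phi\in\Phi$ has risk
$$R_{\mathcal D}(\mathbf w\circ\phi)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,\ell(\mathbf w\circ\phi(\mathbf x),y),$$
where $\ell$ takes values in $[0,1]$.

**Definition 1 (Program).** An $(n,P,B)$-*program* $A$ has at most $2^B$ states and a fixed initial state. It makes $P$ passes over $z_1,\dots,z_n$ in this order. Each new state is an arbitrary function of the current state, the current example, the pass and the position. The output, in $[0,1]$, is a function of the final state. All of this may depend on a random seed, which is independent of the data and is not counted as memory. We write $\mathrm{val}_{\mathcal D}(A)$ for the expected output on i.i.d. examples from $\mathcal D$.

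The problem has two stages.

**(i) Online Learning.** At round $t$ the learner selects $\phi_t\in\Phi$. It then receives a small i.i.d. batch from $\mathcal D_t$. The distribution $\mathcal D_t$ is arbitrary and may depend on earlier rounds, but not on the current draw of $\phi_t$.

**(ii) Deployment.** In an environment $\mathcal D$, a given adaptation rule reads $n$ i.i.d. examples and returns a classifier $\widehat{\mathbf w}_\phi$. The quality of $\phi$ is
$$V_{\mathcal D}(\phi)=\mathbb E\,R_{\mathcal D}(\widehat{\mathbf w}_\phi\circ\phi).$$

**Assumption 1 (Bounded-memory adaptation).** *For each $\phi$, the rule operates as an $(n,P,B)$-program, and $\widehat{\mathbf w}_\phi$ is determined by its final state and seed.*

For example, finite-precision SGD or Adam on a non-convex network satisfies the assumption, with $B$ the size of the trainable parameters and optimizer state. Frozen parameters are not counted. The index $\phi$ may also specify an initialization or hyperparameters.

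The learner minimizes
$$\mathbf{Reg}_T=\max_{\phi\in\Phi}\ \mathbb E\sum_{t=1}^T\big(V_{\mathcal D_t}(\phi_t)-V_{\mathcal D_t}(\phi)\big).$$
It never observes the $n$-example runs that define $V_{\mathcal D_t}$. If the environments are i.i.d., as in [22], then $\mathbf{Reg}_T/T$ is the expected excess risk of a uniformly chosen iterate deployed in a new environment.

## 4 Our Approach

We first shorten the stream by one factor, then repeat this at several resolutions, and finally use the resulting estimator to learn the representation.

A *schedule* is a map $\iota:[n]\to[m]$. It turns a program $A$ on $n$ inputs into the function
$$A_\iota(z_1,\dots,z_m)=A(z_{\iota(1)},\dots,z_{\iota(n)}).$$
We seek a random schedule $\iota$ and a signed weight $W$, independent of the data, such that $\mathbb E[WA_\iota]\approx\mathrm{val}_{\mathcal D}(A)$.

### 4.1 Replaying a Rolling Window

Split a stream of length $Kb$ into $K$ blocks of $b$ slots. A *rolling window with retention $\rho$* fills the first block with fresh examples. In each later block, every slot independently keeps its previous example with probability $\rho$ and otherwise receives a fresh one.

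At $\rho=0$ the stream is i.i.d. At $\rho\ge1-2/K$ it uses at most $3b$ examples on average. We extrapolate from the second regime to the first using $L$ nodes and coefficients:
$$\rho_j=\frac{KL-j}{KL+j},\qquad c_j=(1-\rho_j^2)\prod_{i\in[L],\,i\ne j}\rho_i\,\frac{j+i}{j-i},\qquad j\in[L].\tag{1}$$

> **Algorithm 1: Signed Replay at One Resolution**
>
> **Input:** integers $K\ge2$ and $b,L\ge1$.
>
> 1. Draw $j$ with probability $|c_j|/\|c\|_1$, and set $W=\mathrm{sign}(c_j)\|c\|_1$.
> 2. Generate a rolling window with retention $\rho_j$, using tokens in place of examples.
> 3. If more than $8b$ tokens were created, set $W=0$ and make every block equal to the first.
> 4. Number the tokens in use by slot, and within each slot by creation time.
> 5. Let $\iota((s-1)b+i)$ be the number of the token in slot $i$ of block $s$.
>
> **Output:** $W$ and $\iota:[Kb]\to[8b]$.

### 4.2 Combining Multiple Resolutions

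For a one-pass program, Algorithm 1 needs $b\gtrsim L\gtrsim K^2B$. On its own it therefore reaches only about $n^{2/3}B^{1/3}$ examples.

Step 4 lets us continue. Each block reads its tokens in increasing order, so it is one pass over the shorter stream. Thus $A_\iota$ is again a program, with the same memory and $K$ times as many passes.

> **Algorithm 2: Multi-resolution Signed Replay**
>
> **Input:** integers $n>m\ge 8$ with $8\mid m$, and an integer $H\ge1$.
>
> 1. Set $r=\big\lceil2^{\sqrt{\log_2(n/m)}}\big\rceil$, $K=8r$, $J=\lceil\log_r(n/m)\rceil$ and $N_j=mr^{J-j}$.
> 2. For $j=0,\dots,J-1$, independently draw $(W_j,\iota_j)$ from Algorithm 1 with parameters $K$, $b_j=N_{j+1}/8$ and $L_j=2K^2H(8K)^j$. Then $\iota_j:[N_j]\to[N_{j+1}]$.
>
> **Output:** $W=\prod_jW_j$ and the restriction $\iota$ of $\iota_{J-1}\circ\dots\circ\iota_0$ to $[n]$.

**Remark 1.** Each resolution divides the number of examples by about $K$ and multiplies the logarithm of the weight by about $K$. We can continue until these two quantities meet, because the overflow probability in Step 3 is exponentially small in the number of examples. They start near $n$ and $B$, so they meet near $\sqrt{nB}$.

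### 4.3 Learning the Representation Online

Given a batch $z_0,z_1,\dots,z_m$ at round $t$, draw $(W,\iota)$ from Algorithm 2. For each $\phi$, run the adaptation rule on $z_{\iota(1)},\dots,z_{\iota(n)}$ to obtain $\widetilde{\mathbf w}_\phi$, and set
$$\widehat V_t(\phi)=W\cdot\ell(\widetilde{\mathbf w}_\phi\circ\phi(\mathbf x_0),y_0).\tag{2}$$
The learner draws $\phi_t$ by exponential weights on the estimates from earlier rounds. Each estimate takes one black-box run of the adaptation rule.

## 5 Theoretical Guarantees

We now state the guarantees, which are proved in Appendix A. The first explains why extrapolation is possible.

**Proposition 1 (Boundedness on the Disc).** *Let $G(\rho)$ be the expected output of a $(Kb,P,B)$-program on a rolling window with retention $\rho$ and fresh examples from $\mathcal D$. Then $G$ is a polynomial, and $|G(\rho)|\le2^{KPB}$ for all complex $\rho$ with $|\rho|\le1$.*

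Define
$$\kappa(u)=2^{12+8\sqrt{\log_2u}},\qquad\Lambda=\kappa(n/m)\,\frac{nH}{m}.$$

**Theorem 1 (Universal Simulation).** *Let $n,m,H$ be inputs to Algorithm 2 with $\Lambda\le m$. Its output satisfies $|W|\le e^{\Lambda}$. For every sample space, every distribution $\mathcal D$ on it, and every $(n,P,B)$-program $A$ with $PB\le H$,*
$$\Big|\,\mathbb E\big[W\cdot A(z_{\iota(1)},\dots,z_{\iota(n)})\big]-\mathrm{val}_{\mathcal D}(A)\Big|\le e^{-H},$$
*where $z_1,\dots,z_m$ are i.i.d. from $\mathcal D$ and independent of $(W,\iota)$.*

The condition $\Lambda\le m$ holds whenever
$$m\ge\sqrt{\kappa(n)\,nH}=2^{O(\sqrt{\log n})}\sqrt{nH}.$$
If $m\ge n$, no replay is needed. We then take $W=1$, the identity schedule and $\Lambda=0$.

**Theorem 2 (Regret from Small Batches).** *Suppose Assumption 1 holds, $H\ge PB$, $8\mid m$ and $\Lambda\le m$. With batches of $m+1$ examples, the learner of Section 4.3 satisfies*
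$$\mathbf{Reg}_T\le2e^{-H}T+e^{\Lambda}\sqrt{2T\ln|\Phi|}.$$

Taking $H=\max\{PB,\lceil\ln(1/\varepsilon)\rceil\}$ gives average regret at most $3\varepsilon$ once $T\ge2e^{2\Lambda}\varepsilon^{-2}\ln|\Phi|$. The next theorem shows that neither the batch size nor the exponent can be substantially improved.

**Theorem 3 (Lower Bound under Label Shift).** *There is an absolute constant $c>0$ with the following property. Suppose $B'=\lfloor B/\log_2(2n+1)\rfloor\ge1$ and $1\le m\le cn$. There is a classification problem with the $0$–$1$ loss, two representations and a one-pass $B$-bit adaptation rule such that, if*
$$m\le c\sqrt{nB'}\qquad\text{or}\qquad T\le\tfrac12\exp(c\,nB'/m),$$
*then every learner with batches of size $m$ has $\mathbf{Reg}_T\ge T/16$ on some i.i.d. sequence of environments satisfying label shift.*

**Remark 2 (Optimality).** For one pass and constant accuracy, Theorems 2 and 3 determine the critical batch size up to a factor $2^{O(\sqrt{\log n})}$. They determine the logarithm of the number of rounds up to the same factor. The lower bound is a worst case over adaptation rules, and particular rules may need less.

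We next return to the benchmark of [22], which uses the optimal classifier in every environment. Here the label set $\mathcal Y$ is finite. Suppose each $\phi$ comes with a map from label distributions to classifiers, such as the reweighting in [22, Eq. (3)]. The adaptation rule counts labels and applies this map.

**Corollary 1 (Generalized Online Label Shift).** *Suppose some $\phi^\star\in\Phi$ has $\mathcal D_t(\phi^\star(\mathbf x)\mid y)$ fixed over time, and its map returns a risk minimizer for every label distribution. Let $0<\varepsilon<1$ and $n=\lceil|\mathcal Y|/\varepsilon^2\rceil$. Batches of size $(|\mathcal Y|/\varepsilon)^{1+o(1)}$ suffice for*
$$\mathbb E\sum_{t=1}^T\Big(V_{\mathcal D_t}(\phi_t)-\min_{\mathbf w}R_{\mathcal D_t}(\mathbf w\circ\phi^\star)\Big)\le3\varepsilon T+e^{\Lambda}\sqrt{2T\ln|\Phi|},$$
*where $\Lambda$ does not depend on $T$.*

Theorem 1 also limits what small-memory algorithms can do.

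**Corollary 2 (Memory–Sample Lower Bounds).** *Let $A$ be an $(n,P,B)$-program and let $H=\max\{PB,3\}$.*

*(a) Consider two priors over distributions. Suppose the laws of $m$ examples under the two priors are within total variation $e^{-x}$, where $m<n$ is a positive multiple of $8$. If the mean outputs of $A$ under the two priors differ by at least $1/3$, then*
$$\kappa(n/m)\,nH\ge m\min\{m,x-2\}.$$

*(b) Let $f$ be a possibly partial Boolean function on $\{0,1\}^N$. Suppose $A$ reads pairs $(i,v_i)$ with independent uniform indices and outputs $f(v)$ with probability at least $2/3$, for every $v$ in the domain. Let $\widetilde{\deg}(f)$ be the least degree of a real polynomial within $0.4$ of $f$ on its domain. Then*
$$\widetilde{\deg}(f)\le\sqrt{\kappa(n)\,nH}+8,\qquad\text{and hence}\qquad nH\ge\widetilde{\deg}(f)^{2-o(1)}.$$

**Remark 3 (Comparison in the Random-Query Model).** Parity and majority have approximate degree $\Omega(N)$ [20]. Part (b) therefore recovers Dinur's quadratic bounds for them [11], with a loss of $N^{o(1)}$ in place of his logarithmic factors. It extends these bounds to every function of linear approximate degree and to multiple passes. It does not subsume his bound in terms of total influence.

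## 6 Conclusion

An adaptation rule with $B$ bits of memory and horizon $n$ can be evaluated, in expectation, from about $\sqrt{nB}$ examples. This is the critical batch size for learning a representation suited to such rules. The results are information-theoretic: the constants are large, the learner enumerates $\Phi$, and the exponential number of rounds is unavoidable in the worst case. It remains open whether the factor $2^{O(\sqrt{\log n})}$ can be made polylogarithmic, and which adaptation rules admit small weights.

## A Proofs

This appendix proves the statements of Section 5. In A.1 and A.2 we fix the program's seed, since every bound is preserved by averaging over it. We also fix $\mathcal D$ and write $\mathrm{val}$ for $\mathrm{val}_{\mathcal D}$.

### A.1 Proof of Proposition 1

**Proof.** The probability of each refresh pattern is a polynomial in $\rho$, so $G$ is a polynomial.

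Let $X_1,\dots,X_K\in\mathcal Z^b$ be the blocks. The *transcript* of a run lists the state after each block of each pass. There are at most $2^{KPB}$ candidate transcripts. A candidate $\tau$ is the true transcript exactly when every block, in every pass, carries the preceding listed state (or the initial state) to the next listed state. For fixed $\tau$, the conditions on block $s$ involve only $X_s$. The output is also determined by $\tau$. Hence
$$A(X_1,\dots,X_K)=\sum_\tau\prod_{s=1}^Kf_{\tau,s}(X_s),\qquad0\le f_{\tau,s}\le1.$$

On the complex Hilbert space $L^2(\mathcal D^b)$, let $E_i$ integrate out coordinate $i$, and define
$$U_\rho=\prod_{i=1}^b\big(E_i+\rho(I-E_i)\big).$$
Each $E_i$ is an orthogonal projection. Thus every factor, and therefore $U_\rho$, has norm at most $1$ when $|\rho|\le1$.

For $\rho\in[0,1]$, the blocks form a Markov chain with initial law $\mathcal D^b$ and transition operator $U_\rho$. Therefore
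$$G(\rho)=\sum_\tau\int f_{\tau,1}\,U_\rho\Big(f_{\tau,2}\,U_\rho\big(\cdots U_\rho f_{\tau,K}\big)\Big)\,d\mathcal D^b.$$
Both sides are polynomials in $\rho$, so the identity holds on $\mathbb C$. Multiplication by $f_{\tau,s}$ is also a contraction. Each summand consequently has modulus at most $1$ on the unit disc. □

### A.2 Proof of Theorem 1

We analyze the extrapolation formula, then one resolution, then their composition.

**Lemma 1.** *The coefficients in (1) satisfy $\|c\|_1\le e^{2L}$. For every polynomial $G$,*
$$\Big|G(0)-\sum_{j=1}^Lc_jG(\rho_j)\Big|\le e^{-L/K}\max_{|\rho|=1}|G(\rho)|.$$

**Proof.** The nodes are distinct and lie in $(0,1)$. The function
$$F(\rho)=\prod_{i=1}^L\frac{\rho_i-\rho}{1-\rho_i\rho}$$
has modulus $1$ on the unit circle and simple zeros at the nodes. Direct substitution gives
$$\frac{\rho_i-\rho_j}{1-\rho_i\rho_j}=\frac{j-i}{j+i},\qquad\text{so}\qquad F'(\rho_j)=-\frac1{1-\rho_j^2}\prod_{i\ne j}\frac{j-i}{j+i}.$$
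Thus $c_j=-F(0)/(\rho_jF'(\rho_j))$. By the residue theorem,
$$\frac1{2\pi\mathrm i}\oint_{|\rho|=1}\frac{F(0)\,G(\rho)}{\rho\,F(\rho)}\,d\rho=G(0)-\sum_jc_jG(\rho_j).$$
The left side has modulus at most $F(0)\max_{|\rho|=1}|G(\rho)|$. Since $(1-u)/(1+u)\le e^{-2u}$ on $[0,1)$,
$$F(0)=\prod_j\rho_j\le\exp\Big(-\sum_{j=1}^L\frac{2j}{KL}\Big)\le e^{-L/K}.$$

For the coefficients,
$$|c_j|\le\prod_{i\ne j}\frac{j+i}{|j-i|}=\frac12\binom{L+j}{j}\binom Lj\le2^{L+j}\binom Lj.$$
Summing over $j$ gives $\|c\|_1\le6^L\le e^{2L}$. □

**Lemma 2.** *The output of Algorithm 1 satisfies $|W|\le e^{2L}$. If $A$ is a $(Kb,P,B)$-program, then $A_\iota$ is an $(8b,KP,B)$-program for every possible $\iota$, and*
$$\big|\mathbb E[W\,\mathrm{val}(A_\iota)]-\mathrm{val}(A)\big|\le2^{KPB}e^{-L/K}+e^{2L-3b}.$$

**Proof.** The bound on $W$ follows from Lemma 1.

By Step 4, $\iota$ is strictly increasing on each block. One block of one pass of $A$ can therefore be executed in one pass over $z_1,\dots,z_{8b}$, leaving the state unchanged at unused positions. This takes $KP$ passes and no additional states, because transitions may depend on the pass and the position.

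At retention $\rho_j$, the window creates $b+Y$ tokens, where $Y$ is binomial with $(K-1)b$ trials and success probability $1-\rho_j\le2/K$. Hence
$$\Pr(Y>7b)\le e^{-7b}\,\mathbb Ee^Y\le e^{-7b+2(e-1)b}\le e^{-3b}.$$
Outputs lie in $[0,1]$, so discarding this event gives
$$\Big|\mathbb E[W\,\mathrm{val}(A_\iota)]-\sum_jc_jG(\rho_j)\Big|\le\|c\|_1e^{-3b}.$$
Finally, $G(0)=\mathrm{val}(A)$. Apply Lemma 1 and Proposition 1. □

**Proof of Theorem 1.**

*(i) Parameters.* Put $u=n/m$ and $s=\sqrt{\log_2u}$. Then
$$2\le r\le2^{s+1},\qquad K\ge16,\qquad1\le J\le s+1,\qquad u\le r^J\le ru.$$
Consequently,
$$L_{J-1}=2rH(64r)^J\le2r^2\,64^J\,uH\le2^{9+8s}uH=\Lambda/8\le m/8=b_{J-1}.$$
Since $L_j$ increases and $b_j$ decreases with $j$, we have $L_j\le b_j$ for all $j$. The definition of $L_j$ also gives
$$2\sum_{i<j}L_i\le\frac{2L_j}{8K-1}\le\frac{L_j}{3K},\qquad K^{j+1}PB\le\frac{L_j}{2K}.\tag{3}$$
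In particular, $|W|\le\exp(2\sum_jL_j)\le e^{3L_{J-1}}\le e^\Lambda$.

*(ii) Error at one resolution.* Since $N_0\ge n$, we may regard $A^{(0)}=A$ as a program on $N_0$ inputs that ignores the last $N_0-n$. Define $A^{(j+1)}=(A^{(j)})_{\iota_j}$. By Lemma 2 and induction, $A^{(j)}$ is an $(N_j,K^jP,B)$-program. Let
$$v_j=\mathbb E\big[W_0\cdots W_{j-1}\,\mathrm{val}(A^{(j)})\big].$$
Then $v_0=\mathrm{val}(A)$, and $v_J$ is the weighted expectation in the theorem.

Condition on the first $j$ draws and apply Lemma 2 to $A^{(j)}$. Using (3) and $b_j\ge L_j$,
$$|v_{j+1}-v_j|\le e^{L_j/(3K)}\Big(e^{L_j/(2K)-L_j/K}+e^{-L_j}\Big)\le2e^{-L_j/(6K)}.$$

*(iii) Total error.* We have $L_j/(6K)=KH(8K)^j/3\ge H+4+j$. Therefore
$$|v_J-v_0|\le2\sum_{j\ge0}e^{-H-4-j}\le e^{-H}.\qquad\square$$

### A.3 Proof of Theorem 2

**Proof.** Fix $\phi$, and condition on the past, on $\mathcal D_t$ and on the held-out example $z_0$. The adaptation rule, with its loss on $z_0$ as output, is an $(n,P,B)$-program. Applying Theorem 1 and then averaging over $z_0$ gives
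$$\big|\mathbb E[\widehat V_t(\phi)\mid\text{past},\mathcal D_t]-V_{\mathcal D_t}(\phi)\big|\le e^{-H},\qquad|\widehat V_t(\phi)|\le e^\Lambda.$$

On any sequence of $[0,1]$-valued losses, suitably tuned exponential weights has regret at most $\sqrt{(T/2)\ln|\Phi|}$ [9, Theorem 2.2]. After rescaling, its distributions $p_t$ satisfy, for every $\phi$,
$$\sum_t\big(\langle p_t,\widehat V_t\rangle-\widehat V_t(\phi)\big)\le e^\Lambda\sqrt{2T\ln|\Phi|}.$$
Each $p_t$ is determined by the past. Taking expectations and replacing $\widehat V_t$ by $V_{\mathcal D_t}$ costs at most $2e^{-H}$ per round. □

### A.4 Proof of Theorem 3

We hide a bit in a codeword, and then hide each coordinate of the codeword in the bias of a coin.

**Lemma 3.** *For every $k\ge1$ there are distributions $\mu_0,\mu_1$ on $\{\pm1\}^k$ with disjoint supports such that:*

- *any two distinct points in the union of the supports have Hamming distance greater than $k/10$;*
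- *$\mu_0$ and $\mu_1$ give the same expectation to $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$ whenever $|S|\le k/10$.*

**Proof.** Let $v=\sum_{j\le k/10}\binom kj$. The binary entropy of $1/10$ is less than $1/2$, so $v<2^{k/2}$. Take a maximal set $\mathcal C$ with pairwise distances greater than $k/10$. The balls of radius $k/10$ around its points cover the cube, so $|\mathcal C|\ge2^k/v>v$. Some nonzero real function on $\mathcal C$ is therefore orthogonal to the $v$ monomials in question. Its sum is zero, by the case $S=\emptyset$. Normalize its positive and negative parts to obtain $\mu_0$ and $\mu_1$. □

**Lemma 4.** *Let $1\le d\le q$ be integers, $h=\sqrt{d/(e^3q)}$, $0<\delta<1$ and $0<\alpha\le\delta h/(2d)$. There are distributions $Q_+,Q_-$ on $[-h,h]$ with $Q_\pm(\{\pm\alpha\})\ge1-\delta$ and the following property. Let $\nu_\pm^j$ be the law of $j$ signs that, given $\theta\sim Q_\pm$, are independent with mean $\theta$. Then $\nu_+^j=\nu_-^j$ for $j\le d$, and $\|\nu_+^j-\nu_-^j\|_1\le e^{-d}$ for $j\le q$.*

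**Proof.** Bernstein's inequality states that a trigonometric polynomial $g$ of degree at most $d$ satisfies $\|g'\|_\infty\le d\|g\|_\infty$. Apply it to $g(\omega)=p(h\sin\omega)$, where $p$ is a polynomial of degree at most $d$. This gives
$$|p(\alpha)-p(-\alpha)|\le2d\arcsin(\alpha/h)\max_{[-h,h]}|p|\le2\delta\max_{[-h,h]}|p|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[-h,h]$, of norm at most $2\delta$, with $\int p\,d\tau=p(\alpha)-p(-\alpha)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts $\tau^+,\tau^-$ have equal mass $\gamma\le\delta$. Set
$$Q_+=\frac{\mathrm{Dirac}_\alpha+\tau^-}{1+\gamma},\qquad Q_-=\frac{\mathrm{Dirac}_{-\alpha}+\tau^+}{1+\gamma}.$$
These have the required atoms, and their moments agree through degree $d$.

Relative to the uniform law on $\{\pm1\}^j$, the density of $\nu_\pm^j$ is $\sum_{S\subseteq[j]}\mathbb E_{Q_\pm}[\theta^{|S|}]\chi_S$. This proves equality for $j\le d$. For $j\le q$, Cauchy–Schwarz, Parseval and $\binom jl\le(eq/l)^l$ give
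$$\|\nu_+^j-\nu_-^j\|_1^2\le4\sum_{l>d}\binom jlh^{2l}\le4\sum_{l>d}e^{-2l}\le e^{-2d}.\qquad\square$$

**Proof of Theorem 3.** Set $\delta=1/160$, $c_1=\delta^3/(168e^3)$ and $c=c_1/80$. Define
$$k=\min\{m,B'\},\qquad q=\lceil20m/k\rceil,\qquad d=\min\{q,\lfloor c_1n/m\rfloor\},\qquad\alpha=\sqrt{\frac{2k}{\delta n}}.$$
Then $qk\le21m$ and $c_1n/m\ge80$. Lemma 4 applies, because
$$\Big(\frac{2d\alpha}h\Big)^2=\frac{8e^3dqk}{\delta n}\le\frac{168e^3c_1}{\delta}=\delta^2.$$

*(i) Environments.* The feature space is a single point, so label shift holds. The labels are $0$, $\bot$ and the pairs $(i,s)\in[k]\times\{\pm1\}$. For $\theta\in[-1,1]^k$, let
$$\mathcal D_\theta(0)=\frac12,\qquad\mathcal D_\theta(\bot)=0,\qquad\mathcal D_\theta(i,s)=\frac{1+s\theta_i}{4k}.$$
For $a\in\{0,1\}$, the prior $\mathcal P_a$ draws $\sigma\sim\mu_a$, then draws $\theta_i\sim Q_{\sigma_i}$ independently, and returns $\mathcal D_\theta$.

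The two representations are the constants $0$ and $1$. The classifier $\mathbf w\in\{0,1\}$ predicts label $0$ if the representation equals $\mathbf w$, and $\bot$ otherwise. Its risk is $\frac12+\frac12\mathbf 1\{\mathbf w\ne\phi\}$.

*(ii) Adaptation rule.* For each $i$, the rule sums the signs of the labels $(i,s)$ that it reads. This takes $(2n+1)^k\le2^B$ states. It then finds a codeword of Lemma 3 nearest to the signs of the counters, breaking ties arbitrarily. It returns the index of the support containing that codeword.

Given $\theta_i=\alpha\sigma_i$, counter $i$ has mean $n\alpha\sigma_i/(2k)$ and variance at most $n/(2k)$. By Chebyshev's inequality, it is zero or has the wrong sign with probability at most $2k/(n\alpha^2)=\delta$. Including the event $\theta_i\ne\alpha\sigma_i$, the expected number of wrong signs is at most $2\delta k$.

Decoding succeeds if at most $k/20$ signs are wrong. By Markov's inequality, it fails with probability at most $40\delta=1/4$. Hence
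$$\mathbb E_{\mathcal D\sim\mathcal P_a}\big[V_{\mathcal D}(1-a)-V_{\mathcal D}(a)\big]\ge\frac14.\tag{4}$$

*(iii) Information in one batch.* Let $\Delta$ be the total variation distance between the laws of one batch under $\mathcal P_0$ and $\mathcal P_1$. Condition on which examples have label $0$ and on the index $i$ of every other example. This information has the same law for all $\theta$.

Let $m_i$ count the occurrences of index $i$, and put
$$\bar\nu_i=\tfrac12(\nu_+^{m_i}+\nu_-^{m_i}),\qquad\xi_i=\tfrac12(\nu_+^{m_i}-\nu_-^{m_i}).$$
Given $\sigma$, the signs have law $\bigotimes_i(\bar\nu_i+\sigma_i\xi_i)$. By Lemma 3, the difference between their laws under the two priors is
$$\sum_{|S|>k/10}\big(\mathbb E_{\mu_0}\chi_S-\mathbb E_{\mu_1}\chi_S\big)\bigotimes_{i\in S}\xi_i\otimes\bigotimes_{i\notin S}\bar\nu_i.$$
Every $\xi_i$ and $\bar\nu_i$ has $\ell_1$-norm at most $1$, and every coefficient has modulus at most $2$. At most $m/q\le k/20$ indices have $m_i>q$. Each $S$ in the sum therefore contains at least $k/20$ indices with $m_i\le q$, and in particular at least one.

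If $d=q$, each such index has $\xi_i=0$, so $\Delta=0$. This case includes $k=m$, where $q=20$. It also includes $k=B'$ with $m\le c\sqrt{nB'}$, where $q\le21m/k\le c_1n/m$.

Otherwise $k=B'$ and $d=\lfloor c_1n/m\rfloor\ge80$. Lemma 4 then gives
$$\Delta\le2^ke^{-dk/20}\le e^{-dk/40}\le\exp(-c\,nB'/m).$$
Under either hypothesis of the theorem, we conclude that $T\Delta\le1/2$.

*(iv) Regret.* Draw the environments i.i.d. from $\mathcal P_a$. The choice $\phi_t$ depends on fewer than $T$ independent batches, so
$$\Pr\nolimits_{\mathcal P_0}(\phi_t=1)+\Pr\nolimits_{\mathcal P_1}(\phi_t=0)\ge1-T\Delta\ge\frac12.$$
Moreover, $\phi_t$ is independent of $\mathcal D_t$. By (4), the regrets under the two priors sum to at least $T/8$. One of them is at least $T/16$. □

### A.5 Proof of Corollary 1

**Proof.** Counting labels takes one pass and $B=\lceil|\mathcal Y|\log_2(n+1)\rceil$ bits. Take $H=B$, so that $e^{-H}\le\varepsilon$. Let $m$ be the least multiple of $8$ that is at least $\sqrt{\kappa(n)nH}$. Then $m=(|\mathcal Y|/\varepsilon)^{1+o(1)}$, and Theorem 2 applies.

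Let $\pi$ be the label distribution of $\mathcal D_t$, and let $\widehat\pi$ be its empirical estimate from $n$ examples. By invariance, $R_{\mathcal D_t}(\mathbf w\circ\phi^\star)=\sum_y\pi_yr_y(\mathbf w)$ for fixed functions $r_y$ with values in $[0,1]$. Replacing $\pi$ by $\widehat\pi$ changes every risk by at most $\frac12\|\widehat\pi-\pi\|_1$. Thus
$$V_{\mathcal D_t}(\phi^\star)-\min_{\mathbf w}R_{\mathcal D_t}(\mathbf w\circ\phi^\star)\le\mathbb E\|\widehat\pi-\pi\|_1\le\sum_y\sqrt{\pi_y/n}\le\sqrt{|\mathcal Y|/n}\le\varepsilon.$$
Sum over $t$ and add the bound of Theorem 2. □

### A.6 Proof of Corollary 2

**Proof.** (a) If $\Lambda>m$, the claim is immediate. Otherwise, apply Theorem 1 under both priors. The two weighted expectations differ by at most $e^{\Lambda-x}$, so $1/3\le2e^{-3}+e^{\Lambda-x}$. This forces $\Lambda\ge x-2$.

(b) Let $m$ be the least multiple of $8$ that is at least $\sqrt{\kappa(n)nH}$. For fixed indices, any function of $m$ pairs $(i,v_i)$ is a polynomial of degree at most $m$ in $v$. Averaging preserves this bound, so the weighted expectation in Theorem 1 is such a polynomial. On the domain of $f$, it is within $1/3+e^{-3}<0.4$ of $f$. This proves the first inequality.

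The second is immediate if $n\ge\widetilde{\deg}(f)^2$. Otherwise $\kappa(n)=\widetilde{\deg}(f)^{o(1)}$, and it follows from the first. □
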